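# A Modified SQP Method Can Need Doubly Exponentially Many Iterations on Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP method of Zhang and Zhang (2001) relaxes the linearized constraints to the least violation attainable in a box of radius $\sigma_k$, and lets the step use a larger box of radius $\beta_k$. We ask how long the relaxation can stay in force when the constraints are linear. Assume that the radii are bounded above and away from zero, that $\beta_k/\sigma_k\ge\rho>1$, and that the Hessian approximations are bounded. For every large $m$ we construct a strictly feasible linear program, with at most $m$ variables and $m$ constraints, on which the method stays infeasible for $2^{2^{cm/\log^4m}}$ iterations, where $c=c(\rho)>0$. This happens for every admissible choice of radii and matrices, from an open set of starting points whose distance to the solutions is bounded independently of $m$. Conversely, from a bounded distance and as long as unit steps are taken, the relaxation lasts at most $2^{2^{O(m)}}$ iterations, whatever the coefficients. The coefficients of the hard programs are necessarily very long.

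**Key words:** SQP method, Constraint relaxation, Linear programming, Worst-case complexity, Extended formulation

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m. \tag{1}$$

The classical SQP method takes its step from

$$\min_{d\in R^n}\ \nabla f(x_k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad g(x_k)+g'(x_k)d\le0. \tag{2}$$

The constraints of (2) can be inconsistent. Burke and Han (1989) and Zhou (1997) avoid this by raising the right-hand side to the least linearized violation attainable within a radius $\sigma_k$, while allowing the step a larger radius $\beta_k$. Zhang and Zhang (2001) combine Zhou's subproblem with the nonmonotone line search of Grippo et al. (1986). Their method may be started anywhere. Their proof of superlinear convergence applies once the relaxation has vanished, but they do not estimate when this happens.

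For consistent linear constraints, one unit step of (2) reaches feasibility. One might therefore expect the modified method to need a modest number of steps when it starts a few radii from the feasible set.

The closest quantitative results we know concern repeated minimization of a convex function over a ball of radius $\sigma$. For Euclidean balls, Gruntkowska et al. (2025) prove termination within $\lceil R^2/\sigma^2\rceil$ steps from distance $R$. Richtárik and Li (2026) show that polyhedral functions attain this order in growing dimension. For the maximum norm, Gruntkowska and Richtárik (2025) observe that a step can increase the distance to the solution. For other methods of linear programming, singly exponential lower bounds were given by Klee and Minty (1972) and Allamigeon et al. (2018).

In this paper we show that the modified SQP method can be exponentially worse than those bounds. Suppose that the radii are bounded above and away from zero, that $\beta_k/\sigma_k\ge\rho>1$, and that the matrices $H_k$ are bounded. Let $N(m)$ be the largest number of initial relaxed unit steps on feasible linear programs with at most $m$ variables and $m$ constraints, started within a suitable fixed distance of the feasible set. We prove that, for large $m$,

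$$\frac{c\,m}{\log^4m}\ \le\ \log_2\log_2N(m)\ \le\ 2m+O(1).$$

The lower bound uses one linear program for all admissible radii, matrices and penalty parameters. Every step on it reduces both the objective and the violation, so the line search never intervenes.

The idea is to make the level sets of the violation nearly conical. The objective pushes the iterates outward along the cone and also leads them along an exponentially long path in its cross-section. Each unit of length on that path multiplies the distance from the origin by a constant. The main work is to describe such level sets by few inequalities.

Several tools are borrowed:

- The folding of an index range and the encoding of digits on a parabola follow the reflection constructions of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011).
- The splitting of variables is that of Balas (1979).
- Separating scales by a large parameter is as in Allamigeon et al. (2018).
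- Evaluating a circuit by a linear program goes back to Dobkin et al. (1979).
- Our merging schedule resembles that of Bentley and Saxe (1980).

Section 2 contains the polyhedral lemmas and Section 3 recalls the algorithm. Sections 4 and 5 prove the lower and upper bounds. Section 6 gives a small example and discusses remedies.

We use the following symbols:

(1) $\|\cdot\|$ is the maximum norm, $t_+=\max\{t,0\}$, and $\operatorname{clip}(t)=\min\{t_+,1\}$;

(2) $s_j$ is the $j$th binary digit of an integer $s=\sum_j2^js_j$;

(3) $w$ is a sufficiently large integer and $\ell=2^w$;

(4) a polyhedron has *size* $M$ if it is a projection of the solution set of a linear system with at most $M$ variables and inequalities in total.

## 2. Definitions and Lemmas

The first goal is a small linear system which forces a variable to be about $\nu^s$ or more when other variables are close to the digits of $s$. We build it one digit at a time.

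DEFINITION 2.1. Let $K=2^k$ and $\bar s=K-1-s$. A *code* of width $e$ is a map $\phi$ from $\{0,\dots,K-1\}$ into a compact box $Y\subset R^e$. Put
$$\hat\phi(s)=(1,\phi(s)),\qquad \mathcal C=\{p=(p_0,p_0y):p_0\ge0,\ y\in Y\}.$$
*Tests* are linear functions $\theta_0,\dots,\theta_{K-1}$ on $R^{1+e}$. The pair $(\phi,\theta)$ is *realizable with size $M$* if, for every $\varepsilon>0$ and all sufficiently large $\nu$, there is a polyhedral cone $\mathcal K\subset\mathcal C\times\mathcal C$ of size $M$ such that for all $s$:

(a) $(\nu^{-s}\hat\phi(s),\nu^{-\bar s}\hat\phi(\bar s))\in\mathcal K$;

(b) every $(p,q)\in\mathcal K$ satisfies $\theta_s(p)\le\nu^{\bar s-s}q_0+\varepsilon p_0$ and $\theta_s(q)\le\nu^{\bar s-s}p_0+\varepsilon q_0$.

For $K=1$, the empty code with $\theta_0(p)=p_0$ is realized by $p_0=q_0\ge0$.

LEMMA 2.1. *Let $(\phi,\theta)$ be realizable with size $M$, and let $B\ge0$ satisfy $\theta_s(p)\le Bp_0$ on $\mathcal C$ for all $s$. For $\iota\in\{0,1\}$ put*
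$$\phi'(s+\iota K)=(\phi(s),\iota)\in Y\times[0,1],\qquad \theta'_{s+\iota K}(p,y)=\theta_s(p)+B(y-\iota p_0).$$
*Then $(\phi',\theta')$ is realizable with size $M+O(e+1)$.*

*Proof.* Let $\mathcal K$ realize $(\phi,\theta)$ with error $\varepsilon$. Take $p^0,p^1,q^0,q^1\in\mathcal C$ subject to
$$\big(\nu^K(p^1+q^1),\ p^0+q^0\big)\in\mathcal K,\qquad \nu p_0^1\le q_0^0,\qquad \nu q_0^1\le p_0^0 .$$
Write $p=p^0+p^1$ and $q=q^0+q^1$. The new cone consists of the pairs $((p,p_0^1),(q,q_0^1))$, and it is symmetric in its two sides.

Let $S=s+\iota K$ and $\bar S=2K-1-S$. For $\iota=1$, property (a) follows by taking $p^1=\nu^{-s-K}\hat\phi(s)$, $q^0=\nu^{-\bar s}\hat\phi(\bar s)$ and $p^0=q^1=0$. The case $\iota=0$ follows by symmetry. By symmetry again, only the first inequality in (b) needs proof. The constants in $O(\cdot)$ below do not depend on $\nu$.

Let $\iota=1$, so that $\bar S-S=\bar s-s-K\le-1$. The new test equals $\theta_s(p^1)+\theta_s(p^0)-Bp_0^0\le\theta_s(p^1)$. The first inequality of (b) for $\mathcal K$ gives
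$$\theta_s(p^1+q^1)\le\nu^{\bar S-S}(p_0^0+q_0^0)+\varepsilon(p_0^1+q_0^1).$$
Since $q_0^1\le p_0/\nu$, the new test is at most $\nu^{\bar S-S}q_0+(\varepsilon+O(1/\nu))p_0$.

Let $\iota=0$, so that $\bar S-S=\bar s-s+K\ge1$. The new test is $O(p_0)$, so there is nothing to prove unless $q_0=O(p_0/\nu)$. In that case $p_0^1=O(p_0/\nu)$ too, and the new test equals $\theta_s(p^0+q^0)+O(p_0/\nu)$. The second inequality of (b) for $\mathcal K$ gives
$$\theta_s(p^0+q^0)\le\nu^{\bar S-S}(p_0^1+q_0^1)+\varepsilon(p_0^0+q_0^0).$$
Since $p_0^1+q_0^1\le q_0$, the same bound follows. □

We shall also change codes. Let $(\phi',\theta')$ be a second pair on the same index set. Suppose that a polyhedral cone in $\mathcal C\times\mathcal C'$ contains all points $(\hat\phi(s),\hat\phi'(s))$, and that $p_0'=p_0$ and $\theta_s'(p')\le\theta_s(p)$ on it. Attaching one copy of this cone to each side of $\mathcal K$ realizes $(\phi',\theta')$. We call this *recoding*.

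The next lemma allows $h$ digits to be recoded as two numbers, and back. For digits $s_0,\dots,s_{h-1}$ put
$$z_0^*=0,\qquad z_{j+1}^*=(2s_j-1)(z_j^*+2^j),\qquad Z(s)=z_h^*.$$
Then $|z_j^*|\le2^j-1$. For variables $(p_0,y,Z,Z')$ define
$$e_j^s=\begin{cases}y_j,&s_j=0,\\ p_0-y_j,&s_j=1,\end{cases}\qquad e^s=\tfrac14\big(Z'-2Z(s)Z+Z(s)^2p_0\big).$$

LEMMA 2.2. *There is a polyhedral cone of size $O(h)$ that contains all points $(1,s_0,\dots,s_{h-1},Z(s),Z(s)^2)$ and on which, for all $s$,*
$$\sum_je_j^s\le e^s\le4^h\sum_je_j^s .$$

*Proof.* Take variables $z_0=0,z_1,\dots,z_h$, and put $f_j^\pm=(z_j+2^jp_0\mp z_{j+1})/2$. Impose
$$p_0-y_j\le f_j^+\le2^{j+1}(p_0-y_j),\qquad y_j\le f_j^-\le2^{j+1}y_j,$$
$$Z=z_h,\qquad Z'=\sum_{j<h}(2^{j+1}z_j+4^jp_0).$$
The listed points are obtained from $z=z^*$. Telescoping gives $e^s=\sum_j(z_j^*+2^j)f_j^\pm$, with the sign $+$ when $s_j=1$ and $-$ otherwise. The inequalities follow from $1\le z_j^*+2^j<2^{j+1}$. □

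LEMMA 2.3. *For every $\varepsilon>0$ and all sufficiently large $\nu$ the following polyhedra exist. Here $s$ ranges over $0,\dots,2^\ell-1$.*

*(1) A polyhedron of size $O(\ell)$ in the variables $(t,X)$, which contains all points $(s,\nu^s)$ and on which*
$$t-s+1\le\nu^{-s}X+\varepsilon\quad\text{for all }s. \tag{3}$$

*(2) A polyhedron $\mathcal D(\nu)$ of size $O(\ell w^2)$ in the variables $(\lambda,y,X)\in[0,1]\times[0,1]^\ell\times R$. It contains every such point that satisfies, for some $s$, both $X\ge\lambda\nu^s$ and $y_j\le s_j$ for all $j$. On it,*
$$\lambda-\sum_{j<\ell}2^{j/8}|y_j-s_j|\le\nu^{-s}X+\varepsilon\quad\text{for all }s. \tag{4}$$

*Proof.* Given a realization with parameter $\sqrt\nu$, add the constraint $X\ge(\sqrt\nu)^{K-1}q_0$. The resulting cone in $(p,X)$ contains all points $(\hat\phi(s),\nu^s)$ and satisfies
$$\theta_s(p)\le\nu^{-s}X+\varepsilon p_0. \tag{5}$$
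So it suffices to realize suitable pairs.

(1) Use $\phi(s)=s\in[0,K-1]$ and $\theta_s(p)=p_1-(s-1)p_0$. Lemma 2.1 with $B=K$, followed by the recoding $p_1'=p_1+Ky$, passes from $K$ to $2K$ at constant cost. After $\ell$ such steps, set $p=(1,t)$ in (5).

(2) Carrying every digit through every application of Lemma 2.1 would cost $O(\ell^2)$. We therefore use codes in which each digit position is either *plain* or belongs to a *packed group*.

- A plain position $j$ contributes the coordinate $s_j\in[0,1]$.
- A packed group $I$ contributes $(Z,Z^2)\in[-2^{|I|},2^{|I|}]\times[0,4^{|I|}]$, where $Z$ is formed from the digits in $I$ as above.

The tests are
$$\theta_s(p)=p_0-\sum_{j\text{ plain}}W_je_j^s-\sum_{I\text{ packed}}W_Ie_I^s,$$
with positive weights independent of $s$. On $\mathcal C$ we have $e_j^s\ge0$ and $e_I^s\ge-4^{|I|}p_0$. Hence $\theta_s\le Bp_0$, where $B=1+\sum_I4^{|I|}W_I$ will be called the *height*. Lemmas 2.1 and 2.2 give three operations:

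- append a plain position of weight $B$ (the resulting tests are no larger than those of Lemma 2.1);
- pack plain positions of weights at most $W$ into a group of weight $W$;
- unpack a group $I$ into plain positions of weight $4^{|I|}W_I$.

Each adds a size proportional to the larger of the old and new widths.

Let $\gamma$ be the least power of two with $\gamma\ge48w$. A block of $a\ge\gamma^2$ positions, with $a$ a power of two, will always be packed into $\gamma$ equal groups. If its weights and the current height are at most $W$, then after packing the height is at most
$$W(1+\gamma4^{a/\gamma})\le W2^{3a/\gamma}. \tag{6}$$

Define a procedure $\mathrm{Add}(a)$ as follows. If $a\le\gamma^2$, append $a$ plain positions. Otherwise call $\mathrm{Add}(a/2)$, pack the resulting block, call $\mathrm{Add}(a/2)$ again, and unpack the first block. The procedure appends $a$ plain positions and leaves the earlier ones unchanged.

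If the initial height is $B$, the new weights are at most $B2^{\varphi(a)}$, where $\varphi(a)=(3a/\gamma)\log_2a$. This is clear for $a\le\gamma^2$. For larger $a$, induction and (6) bound them by $B2^{2\varphi(a/2)+3a/(2\gamma)}\le B2^{\varphi(a)}$.

Start with $\mathrm{Add}(\gamma^2)$, which gives weights $1$. Then, for $a=\gamma^2,2\gamma^2,\dots,\ell/2$, call $\mathrm{Add}(a)$ and pack the new block, which occupies the positions $a\le j<2a$. This stage multiplies the height by at most $2^{\varphi(a)+3a/\gamma}\le2^{3aw/\gamma}$. The height after it is therefore at most $2^{6aw/\gamma}\le2^{a/8}$. Finally unpack everything. Each resulting weight $4^{|I|}W_I$ is at most the height just after $I$ was packed, so $W_j\le2^{j/8}$.

Whenever a position is appended, there are at most $2\gamma^2$ plain positions and $2w$ packed blocks, so the width is $O(w^2)$. Appending thus costs $O(\ell w^2)$ in total. Packing or unpacking a block costs a constant times its length, which gives $O(\ell w)$ in total.

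Write $p=(\lambda,y')$ and impose $0\le y_j-y_j'\le1-\lambda$. Then $e_j^s(p)\le|y_j-s_j|$, so (5) gives (4). If $0\le y_j\le s_j$ for all $j$, then $y$ is a convex combination of digit vectors of integers at most $s$. Taking $y'=\lambda y$ proves the required inclusion. □

A *circuit* computes $v_0(t)=t$ and $v_i(t)=\chi_i(v_0(t),\dots,v_{i-1}(t))$ for $1\le i\le M$, where each $\chi_i$ is the minimum of two affine functions. Its outputs are affine functions of $v(t)$.

LEMMA 2.4. *For every circuit there is a vector $c$ with the following property. If $\varepsilon\ge0$, $v_0\le t+\varepsilon$, and $v_i\le\chi_i(v_0,\dots,v_{i-1})+\varepsilon$ for all $i\ge1$, then*
$$\|v-v(t)\|_1\le c^T(v(t)-v)+2\varepsilon\|c\|_1 .$$

*Proof.* Put $e=v(t)-v$, and let $L$ be a common Lipschitz constant of the $\chi_i$ for the $1$-norm. Then $e_i\ge-L\sum_{j<i}|e_j|-\varepsilon$, and hence $e_i\ge|e_i|-2L\sum_{j<i}|e_j|-2\varepsilon$. Sum these inequalities with the weights $c_j=1+2L\sum_{i>j}c_i$. □

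LEMMA 2.5. *There are integers $0\le S_0,\dots,S_{w-1}<2^{\ell/2}$ such that, for every integer $s'\ge0$, one of the numbers $s=s'+S_a$ satisfies*
$$\operatorname{dist}(s+\tfrac12,\,2^j\mathbb Z)\ge\frac{2^{j/4}}{8w},\qquad0\le j<\ell .$$

*Proof.* Let $k_0$ be least with $2^{2^{k_0}}\ge4w$. For $k_0\le k\le w-2$, let *block $k$* of an integer be the number formed by its digits in positions $2^k\le j<2^{k+1}$. Let $S_a$ have all these blocks equal to $4a$ and all other digits zero.

Block $k$ of $s'+S_a$ can consist of equal digits only if block $k$ of $s'$, plus $4a$, is $0$, $-1$ or $-2$ modulo $2^{2^k}$. Each $k$ thus excludes at most one $a$, and we choose an $a$ that is not excluded. For $2^{k+1}\le j<2^{k+2}$, the distance is then at least $2^{2^k}\ge2^{j/4}$. For $j<2^{k_0+1}$, it is at least $1/2$, while $2^{j/4}<2^{2^{k_0-1}}<4w$. □

## 3. Algorithm Model

From now on $g$ is affine, so its linearization is exact. Put
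$$\Psi(x)=\max_jg_j(x),\qquad\Phi=\Psi_+,\qquad P_\alpha=f+\alpha\Phi,\qquad\Psi^0(x,\sigma)=\min_{\|d\|\le\sigma}\Phi(x+d).$$
At an infeasible point, the pseudo-directional derivative used by Zhang and Zhang is
$$\Phi^*(x;d)=\max\{g_j(x+d):g_j(x)=\Phi(x)\}-\Phi(x)\ \le\ \Phi(x+d)-\Phi(x). \tag{7}$$

**Algorithm A** (Zhang and Zhang, 2001). Choose $x_0$, $\alpha_0>0$, $\mu\in(0,\frac12)$, and initial values $H_0,\sigma_0,\beta_0$. Put $x_{-1}=x_0$.

*Step 1.* Find $\Psi^0(x_k,\sigma_k)$ by linear programming.

*Step 2.* Let $d_k$ minimize $\nabla f(x_k)^Td+\frac12d^TH_kd$ subject to $x_k+d\in C_k$, where
$$C_k=\{x:\Psi(x)\le\Psi^0(x_k,\sigma_k),\ \|x-x_k\|\le\beta_k\}.$$
Stop if $d_k=0$.

*Step 3.* Keep $\alpha_{k+1}=\alpha_k$ if $\nabla f(x_k)^Td_k+\alpha_k\Phi^*(x_k;d_k)\le-d_k^TH_kd_k$. Otherwise increase it.

*Step 4.* Accept $x_{k+1}=x_k+d_k$ and go to Step 7 if
$$P_{\alpha_{k+1}}(x_k+d_k)\le\max_{l=0,1}P_{\alpha_{k+1}}(x_{k-l})-\mu d_k^TH_kd_k .$$

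*Steps 5 and 6.* Otherwise compute a second-order correction and backtrack along an arc.

*Step 7.* Select $H_{k+1},\sigma_{k+1},\beta_{k+1}$ and repeat.

We call iteration $k$ *relaxed* if $\Psi^0(x_k,\sigma_k)>0$, and *full* if $x_{k+1}=x_k+d_k$. The choices in Step 7 may depend on the problem and the whole history, subject to the following conditions.

**Assumption C:**

(1) $0<\sigma_l\le\sigma_k$ and $\rho\sigma_k\le\beta_k\le\bar\beta$, where $\rho>1$;

(2) each $H_k$ is symmetric positive definite with eigenvalues at most $\bar H$.

REMARK. The only addition to the original rules is that $\beta_k/\sigma_k$ stays away from $1$. This holds whenever the radii are constant.

## 4. Doubly Exponential Lower Bound

Put
$$b=\Big\lceil\frac{6\rho}{\rho-1}\Big\rceil,\qquad T=2^\ell-1,\qquad D=16b\,2^{\ell/4},\qquad J=\lceil4b\ln D\rceil+2 .$$
Let $D_i=D$ for $T-J<i\le T$, and $D_i=1$ otherwise. Let $E(t)$ be the piecewise linear interpolant of $\nu^t$ at the integers. For every integer $i\ge t$,
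$$\nu^{-i}E(t)\le(t-i+1)_++1/\nu. \tag{8}$$

The first lemma builds the cross-section. Part (b) says that an affine function selects the point $u(t')$ at level $E(t')$. Part (c) says that leaving the path gives almost no shortcut to a lower level.

LEMMA 4.1. *There is a path $u$ on $[0,T]$, with $u(0)=0$ and $\|u(t)\|\le D$, with the following property. For every $\varepsilon>0$ there are $\nu\ge2$, $\delta>0$, affine functions $L_1,\dots,L_M,X,\psi$ of variables $(z,v)$, and points $o(t)=(u(t),v(t))$ such that:*

*(a) $M$ and the number of variables are $O(b\ell w^4)$. The set $\Pi=\{L_j\le\delta\ \forall j\}$ is bounded. Moreover $L_j(o(t))\le0$, $X(o(t))=E(t)$ and $\psi(o(0))=0$.*

*For every $t'\in[0,T]$ and every $(z,v)\in\Pi$ with $X(z,v)\le E(t')$:*

*(b) $\|z-u(t')\|\le\psi(o(t'))-\psi(z,v)+\varepsilon$.*

*(c) Let $\max\{t',2\}\le t\le T$ and $i=\lceil t\rceil$. If $\Delta:=(1+1/b)\|z-u(t)\|+\varepsilon<D_{i-1}$, then*
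$$\|u(t)-u(t')\|\le\Delta,\qquad t-t'\le2\Delta/D_{i-1}.$$

*Proof. The path.* Let $Q=512bw$, $A_j=16b\,2^{j/4}$ and $\omega_j(t)=\operatorname{dist}(t,2^jQ\mathbb Z)$. Define
$$\lambda(t)=\operatorname{clip}(\omega_0(t)-Q/2+2),\qquad U_j(t)=\lfloor t/Q\rfloor_j\cdot\min\{A_j,\tfrac12(\omega_j(t)-1)_+\},\quad 0\le j<\ell .$$
Each $U_j$ is $\frac12$-Lipschitz, because the digit changes only where the second factor vanishes. In the period $[Qs,Q(s+1))$, the function $\lambda$ rises from $0$ to $1$ on the unit interval ending at $Qs+Q/2-1$. It stays at $1$ for two units, falls to $0$ in one unit, and vanishes elsewhere in the period.

Use the $Qw$ shifts $\varsigma=r+QS_a$, with integers $0\le r<Q$ and $0\le a<w$. All of them satisfy $T+\varsigma<Q2^\ell$. The path has the following coordinates:

- for each $\varsigma$, a *short gate* $\lambda(t+\varsigma)$ and the *digits* $U_j(t+\varsigma)$, $j<\ell$;
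- for each integer $i\in(T-J,T]$, a *long gate* $D\operatorname{clip}(t-i+1)$.

All coordinates lie in $[0,D]$. At the end of the proof we translate $z$ so that $u(0)=0$.

A circuit with $O(\ell)$ nodes per shift, and $O(J)$ further nodes, computes the path. Indeed, on $[0,Q2^\ell]$ we have $\omega_\ell=\min\{t,2^\ell Q-t\}$ and $\omega_j=\min\{\omega_{j+1},2^jQ-\omega_{j+1}\}$. Starting from $R_\ell=t$, put
$$\iota_j=\operatorname{clip}(R_{j+1}-2^jQ+1),\qquad R_j=R_{j+1}-2^jQ\iota_j .$$
If $\omega_j(t)\ge1$, downward induction shows that $\iota_{j'}=\lfloor t/Q\rfloor_{j'}$ for all $j'\ge j$. Hence $U_j=\min\{A_j\iota_j,\frac12(\omega_j-1)_+\}$ everywhere.

*The constraints.* The vector $v$ consists of the circuit nodes, a variable $X$, and the auxiliary variables of the polyhedra below. Impose the following.

1. The node inequalities $v_i\le\chi_i(v_0,\dots,v_{i-1})$, and the equations expressing $z$ as the output of the circuit.
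2. The pair $(v_0,X)$ lies in the polyhedron of Lemma 2.3(1).
3. For each shift, $(\lambda,y,\nu^{\varsigma+1-Q/2}X)\in\mathcal D(\nu^Q)$. Here $\lambda$ is its short gate coordinate in $z$, and $A_jy_j$ are its digit coordinates.
4. Long gate $i$ is at most $D\nu^{-i}X$.

These constraints can be met with $z=u(t)$, the exact node values, and $X=E(t)$. Only the third needs comment. Let $s=\lfloor(t+\varsigma)/Q\rfloor$ and $i=Qs+Q/2-1-\varsigma$. Then $y_j\le s_j$ and $\lambda\nu^i\le\operatorname{clip}(t-i+1)\nu^i\le E(t)$, as Lemma 2.3(2) requires.

Choose the auxiliary variables at the finitely many breakpoints and interpolate. This defines $o(t)$. Add bounds on all variables that are satisfied by every $o(t)$, and write the whole system as $L_j\le0$. Its size is $O(Qw\cdot\ell w^2)=O(b\ell w^4)$.

Given $\varepsilon_0>0$, take $\nu\ge\max\{2,1/\varepsilon_0\}$ so large that Lemma 2.3 holds with error $\varepsilon_0$. By compactness, for small $\delta$ the finitely many inequalities (3) and (4) hold on $\Pi$ with error $2\varepsilon_0$. Constraints 1 and 4 then also hold with error at most $2\varepsilon_0$.

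*Proof of (b).* Inequalities (3) and (8), with $s=\lceil t'\rceil$, give $v_0\le t'+3\varepsilon_0$. The circuit does not depend on $\nu$ or $\varepsilon_0$. So Lemma 2.4 gives (b) for small $\varepsilon_0$, with $\psi$ a fixed multiple of the linear function in that lemma. We subtract a constant to make $\psi(o(0))=0$.

*Proof of (c).* We claim that for every integer $1\le i\le T$, every $t\in[i-1,i+1]\cap[0,T]$, and $t'\le i$,
$$\min\{t,i\}-\max\{t',i-1\}\le(1+1/b)\,\|z-u(t)\|/D_i+3\varepsilon_0. \tag{9}$$
If $D_i=D$, this follows from constraint 4 and (8).

Otherwise choose $r$ with $i+r+1-Q/2=Qs'$ for an integer $s'\ge0$. Choose $s=s'+S_a$ by Lemma 2.5, and let $\varsigma=r+QS_a$. Then $|t+\varsigma-Q(s+\frac12)|\le2$, so
$$\omega_j(t+\varsigma)\ge64b\,2^{j/4}-2\ge2A_j+1 .$$
For this shift, the digits of $u(t)$ are therefore $A_js_j$, and its gate is $\min\{t,i\}-i+1$. Since $\sum_j2^{j/8}/A_j<1/b$, inequalities (4) and (8) give (9).

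Take $3D\varepsilon_0\le\varepsilon$ and $i=\lceil t\rceil$. By (9), the interval $[t',t]$ meets $[i-1,i]$ in length at most $\Delta/D_i$. It meets $[i-2,i-1]$ in length at most $\Delta/D_{i-1}<1$. Thus $t'>i-2$ and $t-t'\le2\Delta/D_{i-1}$.

Each gate varies on at most one of these two unit intervals, so it changes by at most $\Delta$. Each digit changes by at most $(t-t')/2\le\Delta$. □

We now define the linear program. After rescaling $x$ and the matrices $H_k$, we may assume $\bar\beta=1$. Put
$$N=\lceil\exp(2^{\ell/2})\rceil,\qquad\bar r=b+N,\qquad\tau=\sigma_l/b .$$
Apply Lemma 4.1 with $\varepsilon=\tau/(2\bar r)$. Let $\Omega\ge1$ bound $\|v\|$ and $|\psi|$ on $\Pi$, and set
$$\Gamma=\max\{E(T)/\delta,\ 4\bar r\Omega/\tau\},\qquad\kappa=2\bar r\Omega/\tau .$$

The variables are $x=(\eta,\xi,\zeta)\in R^n$, with $\eta$ scalar. An affine function $L(z,v)$ determines the linear function $\tilde L(x)=\eta L(bD\xi/\eta,\Gamma\zeta/\eta)$. Let
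$$\pi(x)=\eta+\tilde\psi(x)/\kappa,\qquad\Lambda=\kappa n\bar H/\tau .$$
The program is

$$\begin{aligned}\min\quad&-\Lambda\pi(x)\\ \text{s.t.}\quad&\bar r\,(\tilde X(x)-\eta-1)\le0,\\ &\bar r\,(\Gamma\tilde L_j(x)-1)\le0,\quad j=1,\dots,M,\\ &\pm x_i-1\le0,\quad i=1,\dots,n.\end{aligned} \tag{10}$$

Its violation function is
$$\Psi(x)=\max\{\bar r(V(x)-1),\ \|x\|-1\},\qquad V=\max\{\tilde X-\eta,\ \Gamma\tilde L_1,\dots,\Gamma\tilde L_M\}.$$
The function $V$ is sublinear. Define
$$\hat x(t)=\Big(1,\frac{u(t)}{bD},\frac{v(t)}\Gamma\Big),\qquad S(r,t)=\{x:0\le\eta\le r,\ V(x)\le r(E(t)-1)\}.$$
Then $V(\hat x(t))=E(t)-1$.

LEMMA 4.2. *Let $0<r\le\bar r$ and $x\in S(r,t)$. Then there is a point $(z,v)\in\Pi$ with $z=bD\xi/r$ and $X(z,v)\le E(t)$. Moreover,*
$$\|\zeta\|\le\tau/2,\qquad|\pi(x)-\eta|\le\tau/2,$$
$$r-\eta+\Big\|\xi-\frac{r\,u(t)}{bD}\Big\|\le\kappa\big(\pi(r\hat x(t))-\pi(x)\big)+\frac\tau2. \tag{11}$$

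*Proof.* Let $x^\circ=x+(r-\eta)\hat x(0)=(r,\xi,\zeta^\circ)$. Since $V(\hat x(0))=0$, we have $V(x^\circ)\le r(E(t)-1)$. Hence $(z,v)=(bD\xi/r,\Gamma\zeta^\circ/r)$ satisfies $X\le E(t)$ and $L_j\le E(T)/\Gamma\le\delta$.

Also $\tilde\psi(x)=r\psi(z,v)$ and $\|\zeta\|\le2\bar r\Omega/\Gamma$. These give the first two bounds. Multiplying Lemma 4.1(b) by $r$, and using $bD\ge1$ and $\kappa\ge1$, gives (11). □

Let $U$ be the interior of $\{x\in S(b,T):\|x-b\hat x(T)\|\le\tau\}$. It contains $r\hat x(T)$ for $r$ slightly below $b$, and all its points satisfy $\|x\|\le b$.

LEMMA 4.3. *Consider (10) under Assumption C(1). Let $x_0\in U$ and $K\le N$. Suppose that for $0\le k<K$,*
$$x_{k+1}\in C_k,\qquad\pi(x_{k+1})\ge\max_{C_k}\pi-\frac{\tau}{2\kappa}. \tag{12}$$
*Then for these $k$,*
$$\Psi^0(x_k,\sigma_k)>0,\qquad\eta_{k+1}\ge\eta_k+\beta_k/2,\qquad\pi(x_{k+1})\ge\pi(x_k)+\beta_k/2 .$$

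*Proof.* Starting from $r_0=b$ and $t_0=T$, we construct $r_k\in[b,b+k]$ and $t_k\in[0,T]$ such that
$$x_k\in S(r_k,t_k),\qquad\|x_k-r_k\hat x(t_k)\|\le\tau, \tag{13}$$
$$T-t_k\le4bD\ln(r_k/b),\qquad T-t_k\le4b\ln(r_k/b)\ \text{ if }r_k<bD. \tag{14}$$
For large $w$ we have $4bD\ln N\le T-2$, so (14) implies $t_k\ge2$.

Assume (13) and (14) for $k$, and put $r=r_{k+1}=\eta_k+\beta_k$. Since $\tau\le\beta_k/b$, we have $\beta_k/2\le r-r_k\le\beta_k$.

*The level falls slowly.* Let $x'$ minimize $V$ over $\|x-x_k\|\le\sigma_k$, with value $V_k$. Since $V_k\le V(x_k)$, there is $t_{k+1}\in[0,t_k]$ with $r(E(t_{k+1})-1)=(V_k)_+$. Then $x'\in S(r,t_{k+1})$. Let $(z,v)$ be the corresponding point of Lemma 4.2. By (13),
$$\frac r{bD}\|z-u(t_k)\|\le\sigma_k+\tau+\frac{r-r_k}b\le\Big(\frac1\rho+\frac2b\Big)\beta_k .$$
So the quantity $\Delta$ of Lemma 4.1(c), with $t=t_k$, satisfies
$$\frac r{bD}\,\Delta\le\Big(\frac1\rho+\frac4b\Big)\beta_k\le\Big(1-\frac2b\Big)\beta_k. \tag{15}$$

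Let $i=\lceil t_k\rceil$. If $r\ge bD$, then $\Delta<1\le D_{i-1}$. If $r<bD$, then (14) gives $T-t_k\le J-2$, so $D_{i-1}=D$, and $\Delta<D$ because $r\ge b$. In both cases Lemma 4.1(c) applies. It gives $\|u(t_k)-u(t_{k+1})\|\le\Delta$ and
$$t_k-t_{k+1}\le\frac{2bD\beta_k}{D_{i-1}\,r}\le\frac{4bD}{D_{i-1}}\ln\frac{r}{r_k}.$$
This proves (14) for $k+1$. In particular $t_{k+1}\ge2$, and so $V_k\ge2$.

On the box $\|x-x_k\|\le\beta_k$ we have $\|x\|-1\le\bar r\le\bar r(V_k-1)$. Therefore
$$\Psi^0(x_k,\sigma_k)=\bar r(V_k-1)>0,\qquad C_k=\{x:V(x)\le V_k,\ \|x-x_k\|\le\beta_k\}\subset S(r,t_{k+1}).$$

*The iterate follows the path.* Let $x^+=r\hat x(t_{k+1})$. Then $V(x^+)=V_k$, $\eta^+-\eta_k=\beta_k$ and $\|\zeta^+-\zeta_k\|\le\tau$. By (13) and (15),
$$\|\xi^+-\xi_k\|\le\frac r{bD}\Delta+\frac{r-r_k}b+\tau\le\beta_k .$$
Thus $x^+\in C_k$. Now (12) and Lemma 4.2 give $\|x_{k+1}-x^+\|\le\tau$, which proves (13) for $k+1$.

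Finally, $\eta_{k+1}\ge\eta_k+\beta_k-\tau$, and Lemma 4.2 gives $\pi(x_{k+1})\ge\pi(x_k)+\beta_k-2\tau$. Since $b\ge7$, the lemma follows. □

THEOREM 4.1. *For every $\rho>1$ there are $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ and all values of $\sigma_l,\bar\beta,\bar H$ in Assumption C, there are a linear program with at most $m$ variables and $m$ constraints, a nonempty open set $U$, and an integer*
$$N\ge2^{2^{cm/\log^4m}}$$
*such that:*

*(1) The origin is strictly feasible, every feasible point has norm at most $\bar\beta$, and every point of $U$ has norm at most $\lceil6\rho/(\rho-1)\rceil\bar\beta$.*

*(2) In every run of Algorithm A that starts in $U$ and obeys Assumption C, the first $N$ iterations are relaxed and full. Each of them strictly reduces both $f$ and $\Phi$ and leaves the penalty parameter unchanged.*

*(3) In every such run, $x_0,\dots,x_N$ are infeasible and $\|x_N\|\ge N\sigma_l/2$.*

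*Proof.* Use (10). Its numbers of variables and constraints are $O(b\ell w^4)$. Take the largest $w$ for which this bound does not exceed $m$. Then $\ell\ge c'm/\log^4m$, with $c'>0$ depending only on $\rho$. This gives the bound on $N$. Part (1) holds by construction.

Suppose that (12) holds for all iterations before $k$. For $\|d\|\le1$ we have $0\le d^TH_kd\le n\bar H$. Optimality of $d_k$ therefore gives
$$\max_{C_k}\pi-\pi(x_k+d_k)\le\frac{n\bar H}{2\Lambda}=\frac\tau{2\kappa}.$$
So Lemma 4.3 applies with the trial point $x_k+d_k$ as the next point. The iteration is relaxed, and
$$f(x_k+d_k)-f(x_k)=\nabla f(x_k)^Td_k\le-\Lambda\sigma_l/2\le-n\bar H\le-d_k^TH_kd_k .$$

Since $\Psi$ is convex and $\Psi(0)<0$, we also have $\Phi(x_k+d_k)\le\Psi^0(x_k,\sigma_k)<\Phi(x_k)$. By (7), the tests in Steps 3 and 4 both hold, whatever $\alpha_k>0$ is. Induction proves (2). Part (3) follows from $\eta_k\ge\eta_0+k\sigma_l/2$ and $\eta_0>1$. □

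REMARK. If $g_j(x)\ge0$, then $\nabla g_j^T(-x)=g_j(0)-g_j(x)<0$. So these programs satisfy, at every point, the Mangasarian–Fromovitz condition assumed by Zhang and Zhang.

## 5. Upper Bound

We now show that no choice of coefficients is much worse. Let $A$ be the $m\times n$ Jacobian of $g$. The hyperplanes $(A^Ty)_i=0$ divide the simplex $\{y\ge0:\sum_jy_j=1\}$ into polytopes. Let $\mathcal Y$ be the set of all their vertices. Each vertex is determined by $m-1$ of the $m+n$ equations $y_j=0$ and $(A^Ty)_i=0$, so $|\mathcal Y|\le2^{m+n}$.

THEOREM 5.1. *Let $g$ be affine, let $f$ be any differentiable function, and let $x_0$ be within distance $R>0$ of a feasible point. Suppose that $\sigma_k\ge\sigma_l$, that $\beta_k\le\bar\beta$, and that the first $N$ iterations of Algorithm A are relaxed and full. Then, with $q=\lceil\bar\beta/\sigma_l\rceil$,*
$$N\le\big(\lceil R/\sigma_l\rceil-1\big)\,\frac{(1+q)^{|\mathcal Y|}-1}{q}. \tag{16}$$

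*Proof.* For $k<N$, the minimax theorem gives
$$0<\Psi^0(x_k,\sigma_k)=\max_y\{y^Tg(x_k)-\sigma_k\|A^Ty\|_1\},$$
where $y$ ranges over the simplex. The function in braces is linear on each of the polytopes, so the maximum is attained at some $y_k\in\mathcal Y$. Put $\lambda_k=\|A^Ty_k\|_1$ and $a_k=y_k^Tg(x_k)$.

For $k<N-1$, we have $a_{k+1}\le\Psi(x_{k+1})\le a_k-\sigma_k\lambda_k$ because the step is full. Also $a_{N-1}>\sigma_{N-1}\lambda_{N-1}$. On the other hand, $y_k^Tg\le0$ at the given feasible point, which is within $R+k\bar\beta$ of $x_k$. Hence
$$\sigma_l\sum_{j=k}^{N-1}\lambda_j<a_k\le\lambda_k(R+k\bar\beta). \tag{17}$$
Thus $\lambda_k>0$, and a vertex first used at iteration $k$ is used at most $\lceil R/\sigma_l\rceil-1+qk$ times.

Order the vertices by first use, and let $N_i$ be the total number of uses of the first $i$ of them. The next vertex is first used at an iteration $k\le N_i$. Therefore $N_{i+1}\le(1+q)N_i+\lceil R/\sigma_l\rceil-1$, which gives (16). □

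THEOREM 5.2. *Fix the constants in Assumption C, with $\rho\sigma_l\le\bar\beta$, and fix $R\ge\lceil6\rho/(\rho-1)\rceil\bar\beta$. Consider all runs obeying Assumption C, on linear programs with at most $m$ variables and $m$ constraints, that start within distance $R$ of a feasible point. Let $N(m)$ be the largest $N$ such that the first $N$ iterations of such a run are relaxed and full. Then, for large $m$,*
$$\frac{c\,m}{\log^4m}\le\log_2\log_2N(m)\le2m+O(1).$$

*Proof.* Combine Theorems 4.1 and 5.1, using $|\mathcal Y|\le4^m$. □

REMARK. Let $\lambda_*$ be the least positive value of $\|A^Ty\|_1$ on $\mathcal Y$. The trial step of a relaxed iteration reduces $\Phi$ by at least $\sigma_l\lambda_*$. On a given feasible linear program, under Assumption C, all relaxed iterations are therefore full once $\alpha_0$ is large enough. We claim no upper bound for runs that backtrack.

## 6. Some Discussions and an Example

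By (17), $N<\Psi(x_0)/(\sigma_l\lambda_*)$. For rational data, this is at most exponential in a polynomial of the encoding length. So the programs of Theorem 4.1 must have very long coefficients. Like the result of Allamigeon et al. (2018), that theorem concerns the numbers of variables and constraints. A singly exponential count already occurs with short data.

EXAMPLE 1. Let $c_n=4n$ and $c_i=(1+4^i)c_{i+1}$ for $i<n$. Consider
$$\min\ -3\sum_{i=1}^nx_i\quad\text{s.t.}\quad c_ix_i\le0,\quad i=1,\dots,n.$$
Start from $(2,\dots,2)^T$ with $\sigma_k=1$, $\beta_k=3$, $H_k=I$ and $\alpha_0\ge1$. The classical subproblem (2) reaches the solution $0$ in one step. The modified subproblem maps each coordinate $x_j$ to $\min\{x_j+3,\Psi^0/c_j\}$.

The run has $n$ relaxed phases. Phase $i$ starts with $x_i=\dots=x_n=1+4^{i-1}$ and with the earlier coordinates in $(0,1]$. While $x_i\ge2$, we have $\Psi^0=c_i(x_i-1)$. So in each iteration $x_i$ falls by $1$, the later coordinates rise by $3$, and the earlier ones stay in $(0,1]$. The violation falls by at least $4n$, and $\nabla f^Td+d^Td\le4n$, so Steps 3 and 4 are passed.

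Phase $i$ thus lasts $4^{i-1}$ iterations, and the total is $(4^n-1)/3$. For $n=10$ this is $349\,525$. Here $|\mathcal Y|=n$, so (16) holds with equality.

Normalizing the rows does not remove the lower bound of Theorem 4.1. Add a variable $y$, initially zero, and replace each constraint by the pair $\varepsilon g_j(x)\pm y\le0$. For small $\varepsilon$, every row has maximum norm $1$ and $\varepsilon\Psi(x_0)\le\sigma_l$. The new violation $\varepsilon\Psi(x)+|y|$ does not increase, so $|y_k|\le\sigma_l$. The feasible set of each subproblem then projects onto $C_k$, and the proof through Lemma 4.3 applies again, with $n+1$ in place of $n$.

There is a simple remedy for linear constraints. In relaxed iterations, ignore $f$, take $H_k=I$ and $\beta_k\ge\sqrt n\,\sigma_k$, and accept the unit step. The step is then the Euclidean projection onto a convex set containing the feasible set, and its length is at least $\sigma_k$. As in Gruntkowska et al. (2025), the squared Euclidean distance to any feasible point falls by at least $\sigma_l^2$. At most $nR^2/\sigma_l^2$ relaxed iterations occur.

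Two questions remain open here: whether the factor $\log^4m$ can be removed, and whether the lower bound persists when $\beta_k/\sigma_k$ tends to $1$.
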